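\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\def\R{\mathbb R}\def\cM{\mathcal M}\def\cV{\mathcal V}\def\cZ{\mathcal Z}
\def\cC{\mathcal C}\def\cP{\mathcal P}\def\cA{\mathcal A}\def\cN{\mathcal N}
\def\hmu{\widehat\mu}\def\veps{\varepsilon}\def\bone{\mathbf 1}
\def\dist{\mathop{\rm dist}}\def\KL{{\rm KL}}
\def\la{\langle}\def\ra{\rangle}

\begin{document}
\title{\bf Optimal Error Exponents for Joint Linear Trend Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how unlikely a large error can be made when a joint piece-wise linear trend with at most $J$ kinks is estimated from $n$ observations. The noise is sub-Gaussian with known level $\sigma$. For fixed $J$ and $x$, the minimax probability that the squared error reaches $2x\sigma^2\log n$ is $n^{-E+o(1)}$, where $E=(\sqrt x-\sqrt{\lfloor J/3\rfloor})_+^2$. The upper bound is non-asymptotic and is attained by the center of an explicit confidence set. It follows that, for $J\ge3$ and an explicit range of its constants, the tail bound stated by Gao and Ahmed (2021) for the $\ell_1$ trend filter cannot hold over the whole model for any estimator. For $J\ge3$ and large $x$, fits with a bounded number of kinks, including least squares, have a strictly smaller exponent. For Gaussian noise we also prove a deviation bound with sharp constants for a mean in an arbitrary finite set. It yields one estimator that is nearly optimal at all confidence levels and for all $J\ge3$ with $n/J$ large.
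\end{abstract}

\noindent Keywords: Change point, Error exponent, Linear trend filtering, Minimax quantile, Sub-Gaussian noise.

\section{Introduction}

The mean of a time series is often modeled by a few straight lines that meet at unknown kink points. The $\ell_1$ trend filter of Kim {\it et al.} (2009) and least squares with free knots are two standard ways to recover such a mean. A guarantee for either method names an error level and a probability of exceeding it. We find the best possible relation between these two quantities.

\subsection{Model assumptions and some background}

A point $t\in\{2,\dots,n-1\}$ is a kink of $\mu\in\R^n$ if $\mu_{t-1}-2\mu_t+\mu_{t+1}\ne0$. Let $\cM_J$ be the set of vectors with at most $J$ kinks, that is, with at most $J_{\max}=J+1$ joint linear pieces. We observe
\[
y=\mu+\veps,\qquad \mu\in\cM_J .
\]
For independent sub-Gaussian errors, Theorem 1 of Gao and Ahmed (2021) states that a suitably tuned $\ell_1$ trend filter satisfies
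\begin{equation}\label{GA}
P\big(\|\hmu-\mu\|^2\ge\sigma^2BJ_{\max}\log n\big)\le J_{\max}\,n^{-[B(1-A)^2/2-1]J_{\max}}
\end{equation}
for $0<A<1$ and $B>2(1-A)^{-2}$. Their argument follows Harchaoui and L\'evy-Leduc (2010). It has the proviso that the tuning parameter exceed a threshold, which depends on the data, beyond which the fit has at most $J_{\max}$ pieces. This raises two questions. What is the best power of $n$ that any estimator can achieve in \eqref{GA} over all of $\cM_J$? Does a limit on the number of fitted pieces change that power?

Earlier results hold up to multiplicative constants, so they do not determine the power. Guntuboyina {\it et al.} (2020) bound the risk and the tails of trend filtering under a minimum length condition. Birg\'e and Massart (2001) treat penalized least squares over general unions of subspaces. The closest work is Shen, Han and Han (2022). For joint linear trends, they show that the minimax risk has order $\sigma^2\log\log n$ for $J=1,2$ and order $\sigma^2J\log(en/J)$ for $J\ge3$, and that least squares attains it. Ma, Verchand and Samworth (2024) develop a general theory of minimax quantiles and compute them, up to constants, in sparse and isotonic regression and other models.

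We show that the minimax $(1-\delta)$-quantile of $\|\hmu-\mu\|/\sigma$ is
\begin{equation}\label{quantile}
\sqrt{2\lfloor J/3\rfloor\log(n/J)}+\sqrt{2\log(1/\delta)}+O\Big(\sqrt{J\log\log(16n/J)}\Big)
\end{equation}
when $n/J$ is large and $\exp\{-J\log^2(16n/J)\}\le\delta<1/2$. The form of \eqref{GA} suggests that the costs of complexity and of confidence add in the squared error. In \eqref{quantile} their square roots add, and the resulting cross term cannot be avoided. This answers the first question. The answer to the second is yes: for $J\ge3$ and large $B$, a fit with at most $J_{\max}$ pieces attains at most about half of the best exponent.

\subsection{Notations and preliminaries}

Throughout, $1\le J\le n-2$, and we use the following notation:
\begin{itemize}
\item $q=\lfloor J/3\rfloor$, \ $r=\sqrt{2q\log(n/J)}$, \ $L=\log(16n/J)$ and $D=J\log L$;
\item a {\it kink set} is a set $S\subset\{2,\dots,n-1\}$ with $|S|\le J$, and $V_S$ is the linear space of vectors whose kinks all lie in $S$;
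\item $\|\cdot\|$ is the Euclidean norm, $e_t$ is the $t$th coordinate vector, and $\Pi_V$ is the orthogonal projection on $V$;
\item $f\bone_U$ equals $f$ on $U$ and zero elsewhere;
\item $\Phi$ is the standard normal distribution function, and $C$ is an absolute constant that may change from line to line.
\end{itemize}
Note that $L>e$ and $r/L\le\sqrt J\le\sqrt D$. If $J\ge3$ then $J\le5q$, so $D/r^2\to0$ as $n/J\to\infty$, uniformly in $J\ge3$.

\subsection{Structure of the paper}

Section 2 studies the difference of two trends and constructs the estimator. Section 3 states the main results and compares them with \eqref{GA}. Section 4 is a short discussion, and Section 5 contains all proofs.

\section{Analytical properties of joint linear trends}

\subsection{Splitting the difference of two trends}

Three kinks are enough to form a spike $e_t$, and two are not. This fact underlies the phase transition of Shen, Han and Han (2022). We need it in a local form.

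\begin{lemma}\label{local}
Let $h\ge1$ be an integer and $W=\{i:|i-t|<h\}\subset\{1,\dots,n\}$. If $f$ has at most two kinks in $W$, then $f_s^2\le16h^{-1}\|f\bone_W\|^2$ whenever $|s-t|\le h/2$.
\end{lemma}

The next lemma splits $\nu-\mu$ into three parts, given the kinks of $\mu$. The first part has a short description, the second has a long one, and the third has a small norm.

\begin{lemma}\label{split}
For each kink set $S$ there are families $\cV_0(S),\cV_1(S),\cV_2(S)$ of subspaces of dimension at most $18J$ with
\[
\log|\cV_0(S)|\le CD,\qquad\log|\cV_1(S)|\le r^2/2+CD,\qquad\log|\cV_2(S)|\le CJL,
\]
and for each pair of kink sets there is a set $U(S,S')\subset\{1,\dots,n\}$, such that the following hold.
\begin{itemize}
\item[(a)] Every $f\in V_S+V_{S'}$ is a sum $f_0+f_1+f_2$ of vectors with disjoint supports. Each $f_j$ lies in a member of $\cV_j(S)$, and $f_0+f_1$ lies in a member of $\cV_1(S)$.
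\item[(b)] The vector $f_1$ vanishes outside $U(S,S')$, and $\|f_2\|\le L^{-1/2}\|f\|$.
\item[(c)] The sets $U(S,S')$ and $U(S',S)$ are disjoint.
\end{itemize}
\end{lemma}

Property (c) says that the part of $\nu-\mu$ that is hard to describe from $\mu$ is orthogonal to the part that is hard to describe from $\nu$. It saves a factor $\sqrt2$ in front of $r$ in Theorem \ref{upper}.

\subsection{A confidence set estimator}\label{sec-est}

We use two assumptions on the noise, with $\sigma$ known.

{\it (S). $E\exp\la v,\veps\ra\le\exp(\sigma^2\|v\|^2/2)$ for every $v\in\R^n$.}

{\it (G). $\veps\sim N(0,\sigma^2I_n)$.}

\noindent The noise assumption of Gao and Ahmed is implied by (G) and implies (S). No independence is required in (S).

\begin{lemma}\label{noise}
Assume (S) with $\sigma=1$. Let $\phi_1,\dots,\phi_m$ be unit vectors, and let $r_i>0$ satisfy $\sum_ie^{-r_i^2/2}\le1/2$. Put $\cZ=\{z:\la z,\phi_i\ra\le r_i\text{ for all }i\}$. Then $P(\dist(\veps,\cZ)>u)\le e^{-u^2/2}$ for every $u>0$.
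\end{lemma}

Under (G) this follows from Gaussian isoperimetry, and Bellec, Lecu\'e and Tsybakov (2018) use related bounds for the LASSO. Our proof under (S) is a Poisson version of Maurey's sampling argument (Pisier, 1981), and it loses no constant.

For each kink set $S$ and $j=0,1,2$, define
\[
\tau_j(S)=(1-1/L)^{-1}\big\{2\log(6|\cV_j(S)|)+36J\log(3L)\big\}^{1/2},
\]
\[
\cZ_S=\{z:\|\Pi_Vz\|\le\tau_j(S)\text{ for all }V\in\cV_j(S),\ j=0,1,2\}.
\]
Given $u>0$, the estimator $\hmu_u$ is obtained in two steps.
\begin{itemize}
\item[] 1. Form the set $\cC(y)=\bigcup_S\{\nu\in V_S:\dist((y-\nu)/\sigma,\cZ_S)\le u\}$.
\item[] 2. Return the center of the smallest ball containing $\cC(y)$, or $0$ if $\cC(y)$ is empty.
\end{itemize}
Confidence sets defined by constraints on the residuals are familiar from Davies and Kovac (2001). In ours, all constraints share the single allowance $u$. The center is an average of accepted trends and need not belong to $\cM_J$.

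\section{Deviation properties}

\subsection{The optimal error exponent}

\begin{theorem}\label{upper}
Assume (S). For every $1\le J\le n-2$, every $u>0$ and every $\mu\in\cM_J$,
\[
P\big(\|\hmu_u-\mu\|>\sigma(r+u+C\sqrt D)\big)\le e^{-u^2/2}.
\]
\end{theorem}

\begin{theorem}\label{lower}
Assume (G) and $n/J\ge C$. For every estimator $\hmu$ and every $u\ge0$, some $\mu\in\cM_J$ satisfies
\[
P\big(\|\hmu-\mu\|\ge\sigma\{r+(1-1/L)u-3\sqrt D\}\big)\ge\Phi(-u).
\]
\end{theorem}

Theorem \ref{lower} combines a spike prior, as in Donoho {\it et al.} (1992), with a Gaussian shift, as in Lecu\'e and Mendelson (2013). The shift starts from a spike just below the detection level. This is what makes $r$ and $u$ add.

\begin{corollary}\label{exponent}
Take worst cases over $\mu\in\cM_J$ and over any class of noise laws that satisfy (S) and include (G).
\begin{itemize}
\item[(a)] If $n/J\ge C$ and $e^{-JL^2}\le\delta<1/2$, the minimax $(1-\delta)$-quantile of $\|\hmu-\mu\|/\sigma$ is given by \eqref{quantile}, with an absolute implied constant.
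\item[(b)] For fixed $J\ge1$ and $x>0$, as $n\to\infty$,
\[
\inf_{\hmu}\sup P\big(\|\hmu-\mu\|^2\ge2x\sigma^2\log n\big)=n^{-(\sqrt x-\sqrt q)_+^2+o(1)}.
\]
\end{itemize}
\end{corollary}

\subsection{Fits with a bounded number of kinks}

\begin{theorem}\label{few}
Assume (G). Fix $K\ge J\ge3$, put $k=\lfloor K/3\rfloor$, and fix $x\ge(q+k)^2/q$. Every estimator with values in $\cM_K$ satisfies
\[
\sup_{\mu\in\cM_J}P\big(\|\hmu-\mu\|^2\ge2x\sigma^2\log n\big)\ge n^{-E_K(x)-o(1)},\qquad E_K(x)=\frac{kx}{q+k}-k,
\]
where the $o(1)$ term does not depend on the estimator.
\end{theorem}

The gap from the optimal exponent is
\[
(\sqrt x-\sqrt q)^2-E_K(x)=\Big(\sqrt{qx/(q+k)}-\sqrt{q+k}\Big)^2,
\]
which is positive for $x>(q+k)^2/q$. So no fixed number of kinks suffices for all $x$. Least squares over $\cM_J$ has $K=J$, and its exponent is at most $x/2-q$ for $x\ge4q$.

The same curve and tangent lines occur as error exponents for decoding and list decoding of orthogonal signals (Gallager, 1968; Forney, 1968). In our problem, the number of fitted kinks plays the role of the list size.

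\subsection{One estimator for all confidence levels}

The estimator $\hmu_u$ depends on $u$ and $J$, just as the tuning parameter in \eqref{GA} depends on $B$ and $J_{\max}$. For Gaussian noise both dependences can be removed. The tool is a result that assumes no structure on the set of means.

\begin{theorem}\label{general}
Let $(\theta_i)$ be a finite or countable family in $\R^n$, with repetitions allowed. Let $u_i>0$ and $0<w_i<1$, with $\sum_iw_i\le1$. There is a measurable map $T$ such that, for $Z\sim N(0,I_n)$ and every $i$,
\[
P\big(\|T(\theta_i+Z)-\theta_i\|\ge\sqrt{2\log(1/w_i)}+u_i\big)\le e^{-u_i^2/2}.
\]
\end{theorem}

In particular, a Gaussian mean in any set of $N\ge2$ points can be estimated within $\sigma\{\sqrt{2\log N}+\sqrt{2\log(1/\delta)}\}$ with probability at least $1-\delta$. Neither coefficient can be lowered, because the proof of Theorem \ref{lower} with $J=3$ uses only $n$ means. The corresponding bound $2\sigma^2\log N$ on the expected squared error is a known consequence of the identity of Guo, Shamai and Verd\'u (2005). Our proof uses the entropy formula of F\"ollmer (1985); see also Lehec (2013).

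\begin{theorem}\label{adapt}
Assume (G). For each $\eta>0$ there are a constant $C_\eta$ and an estimator $\hmu$, depending only on $n$, $\sigma$ and $\eta$, such that
\[
P\big(\|\hmu-\mu\|\ge(1+\eta)\sigma(r+u)\big)\le e^{-u^2/2}
\]
for all $3\le J\le n/C_\eta$, all $\mu\in\cM_J$ and all $u>0$.
\end{theorem}

\subsection{Additional comments}

{\it Comment 1: The exponent in \eqref{GA} is too small for small $B$ and unattainable for large $B$.}

Let $J_{\max}\ge4$ and $x=BJ_{\max}/2$. As $A\to0$, the exponent in \eqref{GA} increases to $x-J_{\max}$. The optimal exponent is $x-2\sqrt{qx}+q$. The two agree at
\[
B^*=\frac{(J_{\max}+q)^2}{2qJ_{\max}}.
\]
For $B<B^*$, Theorem \ref{upper} improves on \eqref{GA}. For $B>B^*$ and small enough $A$, every estimator violates \eqref{GA} at some $\mu\in\cM_J$ once $n$ is large. The table evaluates the exponents for $J_{\max}=4$, where $B^*=25/8$.
\begin{center}
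\begin{tabular}{lcccc}\hline
$B$&2.5&4&8&16\\\hline
Stated in \eqref{GA}, with $A=0.05$&0.51&3.22&10.44&24.88\\
Optimal over all estimators&1.53&3.34&9.00&21.69\\
Upper limit for fits with at most four pieces&1.50&3.00&7.00&15.00\\\hline
\end{tabular}
\end{center}

{\it Comment 2: The cost of limiting the kinks vanishes as $K/J$ grows.}

Let $\rho$ be the radius of the smallest ball containing $\cC(y)$. Its center $\hmu_u$ is the mean of a distribution on $\cC(y)$ with total variance $\rho^2$. Hence some average of $m$ points of $\cC(y)$ lies within $\rho/\sqrt m$ of $\hmu_u$, and this average has at most $mJ$ kinks. The proof of Theorem \ref{upper} bounds $\rho$. So a nearest point to $\hmu_u$ in $\cM_{mJ}$ satisfies that theorem with the error level multiplied by $1+m^{-1/2}$.

\section{Discussion}

We have found the best exponent in a tail bound of the form \eqref{GA}. We have also shown that, for $J\ge3$, optimal accuracy at very high confidence requires fitting more kinks than the model contains. Least squares is therefore rate optimal in risk but suboptimal in its error exponent.

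Our upper bounds require a known $\sigma$. We make no claim about efficient computation, and Theorems \ref{general} and \ref{adapt} are existence results. We do not know whether $E_K(x)$ is attained, or whether Theorem \ref{adapt} holds under (S).

\section{Technical proofs}

By rescaling, we take $\sigma=1$.

\medskip\noindent{\bf Proof of Lemma \ref{local}}

\noindent The largest leverage in a straight line fit to $N$ equally spaced points is $1/N+3(N-1)/\{N(N+1)\}\le4/N$. So $\max_If^2\le4\|f\bone_I\|^2/|I|$ whenever $f$ is affine on an interval $I$.

The kinks divide $W$ into at most three affine pieces, with adjacent pieces sharing an endpoint. If $s$ lies in a piece with at least $h/4$ points, we are done. This covers every piece that contains both $s$ and an end of $W$. Otherwise $s$ lies in a middle piece $[t_1,t_2]$ with fewer than $h/4$ points. Then both outer pieces have at least $h/4$ points, and $|f_s|\le\max(|f_{t_1}|,|f_{t_2}|)$ gives the result. $\Box$

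\medskip\noindent{\bf Proof of Lemma \ref{split}}

\noindent{\it Step 1: partitions.} Let $\{1,n\}\subset F\subset\{1,\dots,n\}$ with $|F|\le2J+2$, and let $0<\kappa\le1/4$. We build a partition $\cP(F,\kappa)$ of $\{1,\dots,n\}$ into intervals, called cells.

Each point of $F$ is a cell. Split each gap of $F$ at its middle. In each half, cut the points with $2^l\le\dist(t,F)<2^{l+1}$ into at most $3/\kappa$ cells of at most $\max(1,\lfloor\kappa2^l\rfloor)$ points each. Call a cell {\it long} if it has at least two points. Then
\begin{equation}\label{cell}
|I|\le\kappa\dist(t,F)\quad\text{for every long cell $I$ and every }t\in I.
\end{equation}
A gap of length $g$ produces at most $6\kappa^{-1}\log_2(1+g)$ cells. By concavity there are at most $CJL/\kappa$ cells in all. Hence there are at most $(CL/\kappa)^J$ ways to choose at most $J$ cells.

A {\it cut} separates two consecutive integers. For a set $E$ of cuts, let $\cA(E)$ be the space of vectors that are affine on each resulting interval. Its dimension is at most $2|E|+2$. Let $\cV_2(S)$ consist of all $\cA(E)$ with $|E|\le8J$. Then $\log|\cV_2(S)|\le CJL$.

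{\it Step 2: the part $f_0$.} Put $\bar S=S\cup\{1,n\}$. Let $U=U(S,S')$ be the union of the long cells of $\cP(\bar S,1/4)$ that meet $S'$, and put $f_0=f\bone_{U^c}$.

Let $E$ consist of the cuts on both sides of each point of $S$ and at both ends of each cell, long or not, that meets $S'$. Then $|E|\le4J$. Each resulting interval is a singleton, or lies in $U$, or avoids $U\cup S\cup S'$. Thus $f_0\in\cA(E)$. Let $\cV_0(S)$ collect these spaces as $S'$ varies. Step 1 gives $\log|\cV_0(S)|\le CD$.

To prove (c), suppose that a long cell $I$ of $\cP(\bar S,1/4)$ containing $t'\in S'$ meets a long cell $I'$ of $\cP(\bar S',1/4)$ containing $t\in S$. By \eqref{cell}, $|t-t'|<|I|+|I'|\le|t-t'|/2$, which is impossible.

{\it Step 3: at most $q$ new locations.} For $t\in S'\setminus S$, let $h_t\ge1$ be the largest integer such that $W_t=\{i:|i-t|<h_t\}$ contains no point of $\bar S$ and at most two points of $S'$. Then $\bar W_t=[t-h_t,t+h_t]$ contains a point of $\bar S$ or at least three points of $S'$.

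Go through the points of the second kind in increasing order of $h_t$. Keep $t$ if $\bar W_t$ is disjoint from the intervals of all points kept so far. The kept set $R$ has at most $q$ points, because their intervals are disjoint and each contains three points of $S'$. A discarded $t$ is within $2h_t$ of $R$. With $F=\bar S\cup R$, we therefore have
\[
\dist(t,F)\le2h_t\quad\text{for all }t\in S'\setminus S.
\]
No index $i$ lies in more than four of the windows $W_t$. Indeed, if three windows centered on the same side of $i$ contained $i$, the one with the farthest center would contain all three centers.

{\it Step 4: the parts $f_1$ and $f_2$.} Take $\kappa=1/(128L)$, and let $U'$ be the union of the long cells of $\cP(F,\kappa)$ that meet $S'$. If such a cell $I$ contains $t\in S'$, then $t\notin S$ and $|I|\le2\kappa h_t\le h_t/2$. Since $f$ has at most two kinks in $W_t$, Lemma \ref{local} gives $\|f\bone_I\|^2\le32\kappa\|f\bone_{W_t}\|^2$. Summing over these cells,
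\[
\|f\bone_{U'}\|^2\le128\kappa\|f\|^2=\|f\|^2/L.
\]
Put $f_1=f\bone_{U\setminus U'}$ and $f_2=f\bone_{U\cap U'}$. Then (b) holds.

Let $E'$ consist of the cuts at both ends of each cell of $\cP(F,\kappa)$ that meets $S'$. Each interval determined by $E\cup E'$ lies inside or outside $U$. It is also a singleton, or lies in $U'$, or avoids $U'\cup S\cup S'$. Hence $f_0$ and $f_1$ both belong to $\cA(E\cup E')$. Let $\cV_1(S)$ collect these spaces as $S'$ varies.

The number of possible sets $R$ is one if $q=0$, and at most $(en/q)^q\le\exp(r^2/2+CJ)$ otherwise. Given $R$, Step 1 leaves at most $e^{CD}$ choices of $(E,E')$. This bounds $|\cV_1(S)|$. Finally, add to $E\cup E'$ the cuts on both sides of each point of $S'$. There are now at most $8J$ cuts, and $f_2$ is affine between them. $\Box$

\medskip\noindent{\bf Proof of Lemma \ref{noise}}

\noindent For a vector $N$ of nonnegative integers, put $G_N=\sum_iN_ir_i\phi_i$. Consider the event
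\begin{equation}\label{event}
\la\veps,G_N\ra\le\|G_N\|\Big(u^2+\sum_iN_ir_i^2\Big)^{1/2}\quad\text{for all }N.
\end{equation}
By (S) and a union bound over $N\ne0$, it fails with probability at most
\[
e^{-u^2/2}\Big\{\prod_i(1-e^{-r_i^2/2})^{-1}-1\Big\}\le e^{-u^2/2}.
\]

Fix $\veps$ satisfying \eqref{event}. Let $z$ be its projection on $\cZ$, and suppose that $v=\veps-z\ne0$. Since $v$ lies in the normal cone of the polyhedron $\cZ$ at $z$, we can write $v=\sum_i\alpha_i\phi_i$ with $\alpha_i\ge0$ and $\la z,v\ra=\sum_i\alpha_ir_i$.

Let the $N_i$ be independent Poisson variables with means $u\alpha_i/(r_i\|v\|)$. Then $EG_N=uv/\|v\|$, and
\[
E\|G_N\|^2=E\Big(u^2+\sum_iN_ir_i^2\Big)=u^2+\frac{u\la z,v\ra}{\|v\|}.
\]
Take expectations over $N$ in \eqref{event} and apply the Cauchy--Schwarz inequality. This gives $\la\veps,v\ra\le u\|v\|+\la z,v\ra$, that is, $\|v\|\le u$. $\Box$

\medskip\noindent{\bf Proof of Theorem \ref{upper}}

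\noindent{\it Coverage.} For each $V\in\cV_j(S)$, take a $(1/L)$-net of its unit sphere with at most $(3L)^{18J}$ points. Give each net point $\phi$ the threshold $(1-1/L)\tau_j(S)$. These thresholds satisfy the condition of Lemma \ref{noise}, since each $j$ contributes at most $1/6$ to the sum. The resulting polyhedron lies in $\cZ_S$, because $(1-1/L)\|\Pi_Vz\|\le\max_\phi\la z,\phi\ra$. Hence
\begin{equation}\label{cover}
P(\dist(\veps,\cZ_S)>u)\le e^{-u^2/2}.
\end{equation}
Taking $S$ to be the set of kinks of $\mu$ gives $P(\mu\notin\cC(y))\le e^{-u^2/2}$.

Each $\cZ_S$ is compact, since every $e_t$ lies in a member of $\cV_2(S)$. So $y\mapsto\cC(y)$ is locally bounded and has a closed graph. It follows that $\hmu_u$ is well defined and measurable.

{\it Radius.} Lemma \ref{split} gives $\tau_0(S)\le C\sqrt D$, $\tau_1(S)\le r+C\sqrt D$ and $\tau_2(S)\le C\sqrt{JL}$. For $z\in\cZ_S$ and $f\in V_S+V_{S'}$, it follows that
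\begin{equation}\label{inner}
\la z,f\ra\le\sum_{j=0}^2\tau_j(S)\|f_j\|\le r\|f\bone_{U(S,S')}\|+C\sqrt D\,\|f\|.
\end{equation}

Suppose that $\cC(y)$ is not empty, and let $c$ and $\rho$ be the center and radius of its smallest enclosing ball. The center lies in the convex hull of the farthest points. So $c=\sum_ip_i\nu_i$ for a probability vector $p$ and finitely many $\nu_i\in\cC(y)$ with $\|\nu_i-c\|=\rho$. For each $i$, choose $S_i$ such that $\nu_i\in V_{S_i}$ and $y-\nu_i=z_i+d_i$, with $z_i\in\cZ_{S_i}$ and $\|d_i\|\le u$.

Put $f_{ij}=\nu_j-\nu_i$ and $g_{ij}=f_{ij}\bone_{U(S_i,S_j)}$. Lemma \ref{split}(c) gives $\|g_{ij}\|^2+\|g_{ji}\|^2\le\|f_{ij}\|^2$. Therefore
\[
\sum_{i,j}p_ip_j\|f_{ij}\|^2=2\rho^2,\qquad\sum_{i,j}p_ip_j\|g_{ij}\|^2\le\rho^2.
\]
Since $\sum_ip_i(c-\nu_i)=0$, inequality \eqref{inner} and the Cauchy--Schwarz inequality give
\begin{align*}
\rho^2&=\sum_ip_i\la y-\nu_i,c-\nu_i\ra=\sum_ip_i\la d_i,c-\nu_i\ra+\sum_{i,j}p_ip_j\la z_i,f_{ij}\ra\\
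&\le(u+r+C\sqrt D)\rho.
\end{align*}
When $\mu\in\cC(y)$ we have $\|\hmu_u-\mu\|\le\rho$, and the theorem follows. $\Box$

\medskip\noindent{\bf Proof of Theorem \ref{lower}}

\noindent Write $P_\theta=N(\theta,I_n)$. By the Neyman--Pearson lemma,
\begin{equation}\label{shift}
P_\theta(G)\ge1/2\quad\text{implies}\quad P_{\theta'}(G)\ge\Phi(-\|\theta-\theta'\|).
\end{equation}
If $q=0$, choose a constant unit vector $\nu$, with its sign fixed so that $P_0(\la\hmu,\nu\ra\le0)\ge1/2$. Then \eqref{shift} proves the claim for $\mu=u\nu$.

Let $q\ge1$. Take $q$ disjoint blocks of $M=\lfloor n/q\rfloor\ge n/J$ coordinates. Draw $t_j$ uniformly from block $j$, independently over $j$, and put $\nu=q^{-1/2}\sum_je_{t_j}$. Every multiple of this unit vector lies in $\cM_J$. Set
\[
b=\sqrt{8\log L},\qquad a=\sqrt{2\log M}-b,\qquad s=a\sqrt q.
\]
For large $n/J$ we have $a>0$ and $L\ge6$.

Let $y=s\nu+\veps$, and let $p_j$ be the posterior probability vector of $t_j$. Within block $j$, the entry $p_j(t)$ is proportional to $\exp(ay_t)$. Condition on $t_j=t$. The event $y_t>a+b$ has probability at most $e^{-b^2/2}$. Outside it, the likelihood ratio of the block against pure noise is at most $e^{ab+a^2/2}$. Under pure noise, $p_j(t)$ has mean $1/M$ by symmetry. Thus
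\[
E\|p_j\|^2=Ep_j(t_j)\le e^{-b^2/2}+e^{ab+a^2/2}/M=2e^{-b^2/2}=2L^{-4}.
\]

Let $\xi(y)=\hmu/\|\hmu\|$, with $\xi=0$ if $\hmu=0$. Given $y$, the $t_j$ are independent. Separating the squared mean and the variance gives
\[
E\big(\la\xi,\nu\ra^2\mid y\big)\le\frac1q\sum_j\|p_j\|^2+\frac1q\sum_j\max_tp_j(t)\le\frac2q\sum_j\|p_j\|.
\]
So $E\la\xi,\nu\ra^2\le3L^{-2}$. By Markov's inequality, there is a value of $\nu$ for which $G=\{y:\la\xi(y),\nu\ra^2\le6L^{-2}\}$ satisfies $P_{s\nu}(G)\ge1/2$.

Take $\mu=(s+u)\nu$. By \eqref{shift}, $P_\mu(G)\ge\Phi(-u)$. The error is at least the distance from $\mu$ to the span of $\hmu$. On $G$ this gives
\[
\|\hmu-\mu\|\ge(s+u)(1-6L^{-2})^{1/2}\ge(1-1/L)(s+u).
\]
The proof is completed by $s\ge r-2\sqrt D$ and $r/L\le\sqrt D$. $\Box$

\medskip\noindent{\bf Proof of Corollary \ref{exponent}}

\noindent For (a), put $v=\sqrt{2\log(1/\delta)}$. Apply Theorem \ref{upper} with $u=v$ and Theorem \ref{lower} with $u=(v-2)_+$. Here $\Phi(-(v-2)_+)>\delta$ and $v/L\le\sqrt{2D}$.

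For (b), note that $D=o(\log n)$. The upper bound is trivial if $x\le q$. Otherwise apply Theorem \ref{upper} with $u=(\sqrt x-\sqrt q-\zeta)\sqrt{2\log n}$. For the lower bound, apply Theorem \ref{lower} with $u=\{(\sqrt x-\sqrt q)_++\zeta\}\sqrt{2\log n}$. Let $n\to\infty$ and then $\zeta\downarrow0$. $\Box$

\medskip\noindent{\bf Proof of Theorem \ref{few}}

\noindent Put $m=q+k$, $\lambda=\sqrt{2\log n}$ and $h=\lceil\log n\rceil$. Fix $\gamma>\sqrt{x/q}$ and set $\beta=q\gamma/m$, so that $\beta>1$. Let $\Gamma$ be the set of multiples of $2h$ in $[1,n-h]$. It has $n^{1-o(1)}$ points, and the windows $W_t=\{i:|i-t|<h\}$, $t\in\Gamma$, are disjoint. For $Q,T\subset\Gamma$ with $|Q|=q$ and $|T|=m$, define
\begin{align*}
\mu_Q&=\gamma\lambda\sum_{t\in Q}e_t\in\cM_J,\qquad G_Q=\{y:\|\hmu(y)-\mu_Q\|^2\ge x\lambda^2\},\\
R_T&=\{y:\beta\lambda\le y_t\le\beta\lambda+1\text{ for }t\in T,\ y_t<\beta\lambda\text{ for }t\notin T\}.
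\end{align*}
The sets $R_T$ are disjoint. Since $\beta>1$, we have $P_0(R_T)=n^{-m\beta^2-o(1)}$.

Fix $y$ and $T$. At most $k$ windows contain three or more kinks of $\hmu(y)$. So there is a set $Q\subset T$ of size $q$ whose windows each contain at most two. For $t\in Q$, Lemma \ref{local} gives $\hmu_t^2\le16h^{-1}\|\hmu\bone_{W_t}\|^2$, and hence
\[
\|\hmu\bone_{W_t}-\gamma\lambda e_t\|^2\ge\gamma^2\lambda^2(1-16/h).
\]
Summing over $t\in Q$ shows that $R_T\subset\bigcup_{Q\subset T}G_Q$ for large $n$.

For $Q\subset T$ we have $dP_{\mu_Q}/dP_0\ge n^{q(2\beta\gamma-\gamma^2)}$ on $R_T$. Therefore
\[
\sum_QP_{\mu_Q}(G_Q)\ge\sum_T\sum_{Q\subset T}P_{\mu_Q}(G_Q\cap R_T)\ge n^{m-m\beta^2+q(2\beta\gamma-\gamma^2)-o(1)}.
\]
There are at most $n^q$ sets $Q$, so one of them has $P_{\mu_Q}(G_Q)\ge n^{k-kq\gamma^2/m-o(1)}$. Let $\gamma\downarrow\sqrt{x/q}$. $\Box$

\medskip\noindent{\bf Proof of Theorem \ref{general}}

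\noindent Write $P_i=N(\theta_i,I_n)$, with expectation $E_i$, and put
\[
a_i=\sqrt{2\log(1/w_i)},\qquad\alpha_i=\frac{u_i}{a_i+u_i},\qquad\ell_i(c)=\exp\Big\{\frac{\alpha_i\|c-\theta_i\|^2-a_iu_i}2\Big\}.
\]
We have $\ell_i(c)\ge e^{u_i^2/2}$ when $\|c-\theta_i\|\ge a_i+u_i$. By Markov's inequality, it is enough to find $T$ with $E_i\ell_i(T)\le1$ for all $i$.

{\it Step 1: estimation under perturbed laws.} For finitely many $i$, let $Q_i$ be a probability law with $\log(dQ_i/dP_i)$ bounded. Put $\Delta_i=\KL(Q_i\|P_i)$. We claim that a single map $T_0$ satisfies
\begin{equation}\label{robust}
\big(E_{Q_i}\|T_0-\theta_i\|^2\big)^{1/2}\le a_i+\sqrt{2\Delta_i}\quad\text{for all these }i.
\end{equation}

Let $Q$ be a law whose density $g$ with respect to $N(0,I_n)$ satisfies $|\log g(y)|=O(1+\|y\|)$. Let $\widetilde Q$ be the law of a path $(X_s)_{0\le s\le1}$ with density $g(X_1)$ with respect to Wiener measure. Put $F_Q(s,z)=Eg(z+\sqrt{1-s}\,Z)$ and $v_Q(s)=\nabla_z\log F_Q(s,X_s)$. For two such laws, the entropy formula is
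\begin{equation}\label{follmer}
\KL(Q\|Q')=\frac12E_{\widetilde Q}\int_0^1\|v_Q(s)-v_{Q'}(s)\|^2ds.
\end{equation}
To verify it, note that $X$ has drift $v_Q$ under $\widetilde Q$, by Girsanov's theorem. By It\^o's formula, $\log(F_Q/F_{Q'})(s,X_s)$ starts at zero and has drift $\|v_Q-v_{Q'}\|^2/2$. Its martingale part has mean zero for $s<1$, since both gradients grow at most exponentially in $z$. Now let $s\uparrow1$. Dominated convergence applies because $|\log F_Q|$ and $|\log F_{Q'}|$ are $O(1+\|z\|)$ uniformly in $s$.

Let $\bar Q=\sum_iw_iQ_i/\sum_iw_i$ and $H=\int_0^1v_{\bar Q}(s)\,ds$. Then $\KL(Q_i\|\bar Q)\le a_i^2/2$. Since $v_{P_i}=\theta_i$,
\[
H-\theta_i=\int_0^1(v_{\bar Q}-v_{Q_i})\,ds+\int_0^1(v_{Q_i}-v_{P_i})\,ds.
\]
By \eqref{follmer}, the norm of $H-\theta_i$ in $L^2(\widetilde Q_i)$ is at most $a_i+\sqrt{2\Delta_i}$. Under every $\widetilde Q_i$, the path given $X_1=y$ is the same Brownian bridge. So $T_0(y)=E(H\mid X_1=y)$ does not depend on $i$, and Jensen's inequality gives \eqref{robust}.

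{\it Step 2: the Bayes risk is at most one.} Let $\pi$ be a prior on the indices with finite support, and let sums run over that support. Let $\varphi_i$ be the density of $P_i$, and let $T(y)$ be the unique minimizer in $c$ of $\sum_i\pi_i\varphi_i(y)\ell_i(c)$. Then
\begin{equation}\label{foc}
\sum_i\pi_i\varphi_i(y)\ell_i(T(y))\,\alpha_i\,(T(y)-\theta_i)=0.
\end{equation}
So $T$ takes values in the convex hull of finitely many $\theta_i$, and is bounded.

Put $R_i=E_i\ell_i(T)$ and $dQ_i=\ell_i(T)\,dP_i/R_i$. Step 1 applies to these laws. By \eqref{foc}, $T$ also minimizes $\sum_i\pi_iR_i\alpha_iE_{Q_i}\|T'-\theta_i\|^2$ over all maps $T'$. We compare it with $T_0$, using $\alpha_i(a_i+b)^2\le a_iu_i+b^2$ for real $b$. This gives
\[
\sum_i\pi_iR_i\alpha_iE_{Q_i}\|T-\theta_i\|^2\le\sum_i\pi_iR_i(a_iu_i+2\Delta_i).
\]
The definition of $Q_i$ gives $2\Delta_i=\alpha_iE_{Q_i}\|T-\theta_i\|^2-a_iu_i-2\log R_i$. Hence $\sum_i\pi_iR_i\log R_i\le0$. Since $R\log R\ge R-1$, we conclude that $\sum_i\pi_iR_i\le1$.

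{\it Step 3: from Bayes to minimax.} Fix $N$ and consider the indices $i\le N$. The vectors that dominate $(E_i\ell_i(T))_i$ for some $T$ form a convex set, because each $\ell_i$ is convex. Suppose this set missed the open orthant where all coordinates are below $1+1/N$. A separating hyperplane would then give a prior with Bayes risk at least $1+1/N$, contrary to Step 2. So some $T_N$ has $E_i\ell_i(T_N)\le1+1/N$ for all $i\le N$.

The sequence $(T_N)$ is bounded in $L^2(P_1)$. By weak compactness and Mazur's lemma, suitable convex combinations of its tails converge almost everywhere to a map $T$. Convexity and Fatou's lemma give $E_i\ell_i(T)\le1$ for every $i$. $\Box$

\medskip\noindent{\bf Proof of Theorem \ref{adapt}}

\noindent Fix $\gamma\in(0,1)$ with $(1+\gamma)^2(1+3\gamma)\le1+\eta$. We take $C_\eta$ large in terms of $\gamma$. Let $Z\sim N(0,I_n)$ be independent of $y$. Then $y'=y+Z/\gamma$ and $y''=y-\gamma Z$ are independent Gaussian vectors with mean $\mu$. Their noise levels are $\sigma'\le2/\gamma$ and $\sigma''\in[1,1+\gamma]$.

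{\it Pilot estimates.} For each $3\le J\le n/C_\eta$, let $\widetilde\mu_J$ be a least squares fit to $y'$ over $\cM_J$, rounded to the lattice $n^{-1}\mathbb Z^n$. If $\mu\in\cM_J$, the error $f$ before rounding lies in a member of $\cV_2(S)$ and satisfies $\|f\|^2\le2\la y'-\mu,f\ra$. By \eqref{cover} and $\tau_2(S)\le Cr$, for every integer $m\ge1$,
\[
P(\|\widetilde\mu_J-\mu\|>R)\le e^{-m^2/2},\qquad\text{where }R=C(r+m)/\gamma.
\]

{\it Nets.} Put $b=\gamma(r+m)$, and consider the points of $\cM_J$ within distance $R$ of $\widetilde\mu_J$. If there are any, fix one, $\mu'$, with kink set $S$. By Lemma \ref{split}, each of these points is within $2RL^{-1/2}\le b/2$ of some $\mu'+v$, where $\|v\|\le2R$ and $v$ lies in a member of $\cV_1(S)$. Covering these balls gives a $b$-net $\cN_{Jm}$ with
\[
\log|\cN_{Jm}|\le r^2/2+CD+18J\log(C/\gamma^2).
\]
Give each point of $\cN_{Jm}$ the weight $w=1/(4J^2m^2|\cN_{Jm}|)$ and the deviation $m+b$. The weights sum to less than one over all $J$ and $m$. For large $C_\eta$ we also have $\sqrt{2\log(1/w)}\le r+b$.

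Apply Theorem \ref{general} to all these points together, at noise level $\sigma''$, and let $T$ be the resulting estimate from $y''$. The list of pilots takes countably many values, so $T$ is measurable in $(y',y'')$.

{\it Error of $T$.} Condition on $y'$, and suppose that $\|\widetilde\mu_J-\mu\|\le R$. Some $\theta\in\cN_{Jm}$ is within $b$ of $\mu$. If $y''$ had mean $\theta$, the event $\|T-\theta\|\ge\sigma''(r+m+2b)$ would have probability at most $e^{-(m+b)^2/2}$. Apply H\"older's inequality, with exponent $(m+b)/b$ on the likelihood ratio. Under the mean $\mu$, the same event then has probability at most $e^{mb/2}e^{-m(m+b)/2}=e^{-m^2/2}$. With $c=(1+\gamma)(1+3\gamma)$, we obtain
\[
P\big(\|T-\mu\|>c(r+m)\big)\le2e^{-m^2/2},\qquad m=1,2,\dots.
\]

{\it Removing the randomization.} The variable $X=\|T-\mu\|/c-r-1$ satisfies $P(X>v)\le2e^{-v^2/2}$ for all $v>0$. Hence
\[
Ee^{uX}\le(1+2\sqrt{2\pi}\,u)e^{u^2/2}\le e^{6u+u^2/2}.
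\]
Put $\hmu=E(T\mid y)$, the average over $Z$. Jensen's and Markov's inequalities give $P(\|\hmu-\mu\|\ge c(r+7+u))\le e^{-u^2/2}$. Since $7\le\gamma r$ for large $C_\eta$, the theorem follows. $\Box$

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Bellec, P. C., Lecu\'e, G. and Tsybakov, A. B. (2018). Slope meets Lasso: improved oracle bounds and optimality. {\it Ann. Statist.} 46.

Birg\'e, L. and Massart, P. (2001). Gaussian model selection. {\it J. Eur. Math. Soc.} 3.

Davies, P. L. and Kovac, A. (2001). Local extremes, runs, strings and multiresolution. {\it Ann. Statist.} 29.

Donoho, D. L., Johnstone, I. M., Hoch, J. C. and Stern, A. S. (1992). Maximum entropy and the nearly black object. {\it J. Roy. Statist. Soc. B} 54.

F\"ollmer, H. (1985). An entropy approach to the time reversal of diffusion processes. In {\it Stochastic Differential Systems}. Springer.

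Forney, G. D. (1968). Exponential error bounds for erasure, list, and decision feedback schemes. {\it IEEE Trans. Inform. Theory} 14.

Gallager, R. G. (1968). {\it Information Theory and Reliable Communication}. Wiley.

Gao, X. and Ahmed, S. E. (2021). Joint linear trend recovery using $\ell_1$ regularization. arXiv:2104.14827.

Guntuboyina, A., Lieu, D., Chatterjee, S. and Sen, B. (2020). Adaptive risk bounds in univariate total variation denoising and trend filtering. {\it Ann. Statist.} 48.

Guo, D., Shamai, S. and Verd\'u, S. (2005). Mutual information and minimum mean-square error in Gaussian channels. {\it IEEE Trans. Inform. Theory} 51.

Harchaoui, Z. and L\'evy-Leduc, C. (2010). Multiple change-point estimation with a total variation penalty. {\it J. Amer. Statist. Assoc.} 105.

Kim, S.-J., Koh, K., Boyd, S. and Gorinevsky, D. (2009). $\ell_1$ trend filtering. {\it SIAM Review} 51.

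Lecu\'e, G. and Mendelson, S. (2013). Learning subgaussian classes: upper and minimax bounds. arXiv:1305.4825.

Lehec, J. (2013). Representation formula for the entropy and functional inequalities. {\it Ann. Inst. H. Poincar\'e Probab. Statist.} 49.

Ma, T., Verchand, K. A. and Samworth, R. J. (2024). High-probability minimax lower bounds. arXiv:2406.13447.

Pisier, G. (1981). Remarques sur un r\'esultat non publi\'e de B. Maurey. {\it S\'eminaire d'Analyse Fonctionnelle 1980--1981}.

Shen, Y., Han, Q. and Han, F. (2022). On a phase transition in general order spline regression. {\it IEEE Trans. Inform. Theory} 68. arXiv:2004.10922.

}
\end{document}
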